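\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{Contractive RNNs as Real Parts of Unitary RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unitary recurrent neural networks (URNNs) constrain the transition matrix in order to keep gradients under control. Emami, Sahraee-Ardakan, Rangan and Fletcher proved that, on bounded inputs, a ReLU URNN with $2n$ states can reproduce any contractive ReLU network with $n$ states. This note gives a simpler proof by treating the $2n$ states as $n$ complex numbers. Replace each singular value $\cos\theta$ of the transition matrix by $e^{i\theta}$, and subtract an imaginary constant from the bias. The state update is then unchanged on an invariant real ball, and the theorem follows. The construction uses no more free parameters than the original network. Short proofs of the two accompanying converses are also given, both from a network that has no memory.
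\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) applies the same transition matrix at every time step, so its gradients can grow or decay exponentially with the length of the input \cite{pascanu}. Unitary RNNs (URNNs) \cite{arjovsky} respond by requiring this matrix to preserve norms. It is natural to ask which input-output mappings survive the restriction.

Emami, Sahraee-Ardakan, Rangan and Fletcher \cite{emami} answered the question for contractive networks, with one main theorem and two converses. We reprove the three results:
\begin{enumerate}
\item On bounded inputs, $2n$ unitary states suffice to match $n$ contractive states under ReLU activations. This is the main theorem. Our proof writes down the URNN and checks one identity on one ball.
\item In the worst case, $2n$ states are necessary. Our proof is a rank count over two time steps.
\item Under sigmoid activations, there is a contractive RNN that no URNN matches on sequences of all lengths. Our proof needs no controllability or observability hypothesis.
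\end{enumerate}

The first proof also explains the factor of two: a real contraction is the real part of a complex unitary matrix \emph{of the same size}, and a complex number has two real coordinates.

\subsection*{Prior work}

The only earlier proof of the main theorem that we know is the original one \cite[Appendix A]{emami}. It is elementary and has four stages. It bounds the state of the given network by iterating a norm inequality. It solves $W_3^{\mathsf T}W_3=I-W^{\mathsf T}W$, where $W$ is the given transition matrix. It completes the columns of $\left[\begin{smallmatrix}W\\W_3\end{smallmatrix}\right]$ to an orthonormal basis, which supplies two more blocks. Finally, it runs a second induction that follows both halves of the enlarged state, one of which is held at zero by a negative bias. The matrix so obtained is a unitary dilation in the sense of Halmos \cite{halmos}.

We keep the idea of silencing states with a negative bias, and the size of that bias, from \cite{emami}. Written in real coordinates, our matrix is also a dilation. The simplification is that the equation for $W_3$, the basis completion and the block calculations disappear. One singular value decomposition displays the whole transition matrix as a product of three unitary factors. Both networks then act on the same vector, and a single invariance check replaces the two inductions.

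The tools are known. Lifting $\cos\theta$ to $e^{\pm i\theta}$ is the classical way to write a contraction as an average of two unitary matrices. Separate ReLUs on real and imaginary parts were tried by Arjovsky et al.\ \cite{arjovsky} and are called $\mathbb{C}$ReLU by Trabelsi et al.\ \cite{trabelsi}. Mhammedi et al.\ \cite[Section 3]{mhammedi} observed that a complex unitary RNN with such an activation is an orthogonal RNN of twice the size. What we add is the use of these facts to prove the equivalence. For the converses, the intuition that orthogonal networks have difficulty forgetting appears in Jing et al.\ \cite{jing}, and linearizing the sigmoid network at a fixed point is taken from \cite{emami}.

\section{RNNs, Equivalence and Complex Notation}

\paragraph{RNNs.}
An RNN with $n$ states, $m$ inputs and $p$ outputs is a recursion
\begin{equation}\label{eq:rnn}
h^{(k)}=\phi\bigl(Wh^{(k-1)}+Fx^{(k)}+b\bigr),\qquad y^{(k)}=Ch^{(k)},\qquad k=0,\dots,T-1,
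\end{equation}
with real parameters $(W,F,b,C)$ and an activation $\phi$ applied to each coordinate. As in \cite[Section 3]{emami}, we take $h^{(-1)}=0$ unless stated otherwise. Vectors carry the Euclidean norm and matrices the spectral norm. The network is \emph{contractive} if $\|W\|<1$, and is a \emph{URNN} if $W$ is real orthogonal. The ReLU $\phi(t)=\max\{0,t\}$ satisfies $\|\phi(v)\|\le\|v\|$ for every vector $v$.

\paragraph{Equivalence.}
Two RNNs are \emph{equivalent} on a set of input sequences if they produce the same outputs on each sequence in the set. We write $\mathcal X_M$ for the set of sequences with $\|x^{(k)}\|\le M$ at all times.

\paragraph{Complex notation.}
Write $(u,v)\in\R^{2n}$ as $u+iv\in\mathbb C^n$. The ordinary ReLU on $\R^{2n}$ then reads
\[
\phi(u+iv)=\phi(u)+i\phi(v).
\]
A complex unitary $n\times n$ matrix defines a real-linear, norm-preserving map of $\R^{2n}$, that is, a real orthogonal $2n\times2n$ matrix. A network written with such a matrix is therefore a real URNN with $2n$ states, exactly as defined above. Real parts of vectors and matrices are taken entrywise.

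\paragraph{Singular values.}
The proof of the main theorem quotes one fact, the real singular value decomposition \cite{horn}: every $W\in\R^{n\times n}$ equals $P\diag(s_j)Q$, with $P,Q$ real orthogonal and $0\le s_j\le\|W\|$.

\section{Results for ReLU Activations}

We begin with the main theorem.

\begin{theorem}[{\cite[Theorem 3.1]{emami}}]\label{thm:main}
For each contractive ReLU RNN with $n$ states and each $M>0$, some ReLU URNN with $2n$ states is equivalent to it on $\mathcal X_M$. The same URNN works for every length $T$.
\end{theorem}
\noindent\textbf{Proof.} Given in Appendix~\ref{app:main}.

\medskip
The URNN in the proof is
\begin{equation}\label{eq:urnn}
z^{(k)}=\phi\bigl(Uz^{(k-1)}+Fx^{(k)}+b-iR\ones\bigr),\qquad y^{(k)}=C\re z^{(k)}.
\end{equation}
Here $U$ is a complex unitary $n\times n$ matrix with real part $W$, the number $R$ is a threshold, $\ones$ is the all-ones vector, and $F,b,C$ are those of the given network.

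This form sharpens the parameter count in \cite{emami}, where passing to a general URNN with $2n$ states roughly doubles the number of parameters. The complex unitary group has real dimension $n^2$, and $R$ is determined by $M$ and the other parameters through \eqref{eq:def} below. The networks \eqref{eq:urnn} thus have $n^2+(m+p+1)n$ free real parameters, the same number as \eqref{eq:rnn}.

The doubling of the state, on the other hand, cannot always be avoided.

\begin{theorem}[{\cite[Theorem 3.2]{emami}}]\label{thm:lower}
Let $n\ge1$, $M>0$ and $T\ge2$. Consider the contractive ReLU RNN with $W=0$, $F=C=I_n$ and $b=0$. Any ReLU URNN equivalent to it on $\mathcal X_M$ has at least $2n$ states.
\end{theorem}
\noindent\textbf{Proof.} Given in Appendix~\ref{app:lower}.

\medskip
The argument in \cite{emami} treats $n=1$ and then adds the state counts of $n$ decoupled scalar systems. It does not address a URNN that shares states among those systems. The rank count covers that possibility and handles every $n$ at once.

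\section{Results for Sigmoid Activations}

The same memoryless network gives the converse for the sigmoid $\phi(t)=1/(1+e^{-t})$.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{emami}}]\label{thm:sigmoid}
Consider the scalar contractive sigmoid RNN $y^{(k)}=\phi(x^{(k)})$, and let $J$ be a nonempty open interval. No sigmoid URNN, whatever its dimension and initial state, is equivalent to it on the set of all finite sequences with values in $J$.
\end{theorem}
\noindent\textbf{Proof.} Given in Appendix~\ref{app:sigmoid}.

\medskip
Equivalence is required here for all lengths. That is also the notion used by the proof in \cite{emami}, which compares minimal realizations of the linearized systems. We make no claim for a single fixed $T$.

\section{Conclusion}

A contractive ReLU network is the restriction of a complex unitary network to an invariant set of real states. This description proves the equivalence theorem of \cite{emami} in a few lines and shows that the additional states need no additional parameters. Both converses already hold for a network whose only task is to discard its past.

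\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The singular values of $W$ lie in $[0,1)$, so $W=P\diag(\cos\theta_j)Q$ with $P,Q$ real orthogonal and $\theta_j$ real. In \eqref{eq:urnn}, take
\begin{equation}\label{eq:def}
U=P\diag(e^{i\theta_j})Q,\qquad R=\frac{\|F\|M+\|b\|}{1-\|W\|}.
\end{equation}
Then $U$ is unitary and $\re U=W$.

Let $h$ be real with $\|h\|\le R$, and let $\|x\|\le M$. The vector $Uh$ has real part $Wh$ and norm at most $R$. Hence no entry of $Uh-iR\ones$ has positive imaginary part, and
\[
\phi(Uh+Fx+b-iR\ones)=\phi(Wh+Fx+b).
\]
This common value is again real, with norm at most $\|W\|R+\|F\|M+\|b\|=R$. Starting from $0$, the networks \eqref{eq:rnn} and \eqref{eq:urnn} therefore have the same state, and so the same output, at every time. \qed

\section*{Supplementary Material}

\section{Proofs of the Converses}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

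Let $(W_u,F_u,b_u,C_u)$ be an equivalent URNN with $N$ states. On the open set of pairs $(x^{(0)},x^{(1)})$ with positive entries and norms below $M$, its first two outputs are $y^{(0)}=x^{(0)}$ and $y^{(1)}=x^{(1)}$.

Take the $2N$ pre-activations at times $0$ and $1$ in turn. Whenever one is positive somewhere on the current set, restrict the set to where it is positive. By continuity, a nonempty open set remains, and on it each pre-activation is either always positive or never positive. There the ReLU acts at times $0$ and $1$ as fixed diagonal $0$--$1$ matrices $D_0$ and $D_1$. Comparing coefficients of the inputs gives
\[
C_uD_0F_u=I_n,\qquad C_uD_1F_u=I_n,\qquad (C_uD_1)(W_uD_0F_u)=0.
\]
Since $W_u$ is invertible, the first equation shows that the range of $W_uD_0F_u$ has dimension $n$. The second shows that the kernel of $C_uD_1$ has dimension $N-n$. The third puts that range inside that kernel, so $N\ge2n$. \qed

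\subsection{Proof of Theorem~\ref{thm:sigmoid}}\label{app:sigmoid}

Suppose $(W_u,F_u,b_u,C_u)$ is an equivalent URNN with $N$ states, and fix $x^*\in J$. Since $0<\phi'\le1/4$, the map $h\mapsto\phi(W_uh+F_ux^*+b_u)$ is a strict contraction, and its iterates converge to a fixed point $h^*$. Prepend $L$ copies of $x^*$ to any input sequence and let $L\to\infty$. The target has no memory, so by continuity the URNN still matches it when started at $h^*$.

Let $D=\diag\bigl(\phi'(W_uh^*+F_ux^*+b_u)\bigr)$, $A=DW_u$ and $B=DF_u$. Differentiating $y^{(k)}=\phi(x^{(k)})$ with respect to $x^{(0)}$ at the constant input $x^*$ gives
\[
C_uB=\phi'(x^*)>0,\qquad C_uA^kB=0\quad(k\ge1).
\]
The matrix $A$ is invertible, so by the Cayley--Hamilton theorem $I$ is a linear combination of $A,\dots,A^N$. This forces $C_uB=0$, a contradiction. \qed

\end{document}
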